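\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vb}{\overline{V}}
\allowdisplaybreaks

\begin{document}
\title{On Uniform Confidence Intervals for Extreme Quantiles:\\
The Extrapolation Exponent of a Shape Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which tail assumptions allow honest inference about an extreme quantile when no numerical bias bound is available.
We consider i.i.d.\ data and any class of deviations from the Pareto distribution that is closed under positive multiples and under raising the threshold, subject to a regularity condition that is automatic for monotone deviations.
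The restriction is imposed up to the larger of the target quantile and the $(1-1/n)$-quantile.
First, we attach an exponent $\Lambda\in[0,1/2]$ to the class.
At the Pareto distribution, and for every level $p=n^{-\tau}$, the smallest expected length (capped at one) of an honest interval for the log $(1-p)$-quantile is $\min\{1,n^{-1/2}p^{-\Lambda}\}\,n^{o(1)}$.
Second, a finite-sample valid interval attains this rate and satisfies an oracle bound at the other members of the class.
Third, if the class is convex, pure powers determine $\Lambda$: polynomial extrapolation beyond the sample is possible at the Pareto distribution if and only if the class cannot approximate either deviation $\pm t^{-1/2}$, up to an additive constant.
\end{abstract}

\section{Introduction}

Consider a researcher who has $n$ independent observations from a heavy-tailed distribution function (d.f.) $F$ and needs a confidence interval (CI) for $F^{-1}(1-p)$, where $p$ may be far below $1/n$.
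Under the von Mises condition one can write
\begin{equation}\label{eq:rep}
F^{-1}(1-t)=c\,t^{-\xi}\exp\left(\int_t^1\frac{\eta(s)}{s}\,ds\right),\qquad t\in(0,1],
\end{equation}
where $\xi>0$ is the tail index and the deviation $\eta$ vanishes at zero.
A CI is \emph{honest} over a family of d.f.'s if it has at least its nominal coverage at every member.

Much of the theory assumes an envelope such as $|\eta(t)|\le At^\rho$; see \citet{hw84}, \citet{drees01} and \citet{novak14} for lower bounds on estimation.
\citet{sw22} show that a uniformly valid CI for $\xi$ has to account for the worst-case bias.
They construct a bias-aware CI for the extreme quantile with relative length of order $k^{-1/2}\log(k/(np))$, where $k\asymp n^{2\rho/(2\rho+1)}$.
Its user must supply $A$ and $\rho$, and they point out that learning these from data requires further restrictions on the deviation.
This raises the question of which restrictions can replace the bias bound, and how far each one allows extrapolation.

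Earlier work treats particular restrictions.
For the tail index, \citet{ck14} use a separation condition together with a bound on $A$, and \citet{zhou26} assumes a leading bias term of power form with exponent in a known range.
For tail extrapolation, \citet{hk64} assume a monotone hazard rate and \citet{lm17} a convex tail density.
\citet{mw17} obtain asymptotically valid CIs for $p$ of order $1/n$, and \citet{dv16} studies regularity assumptions designed for $p=n^{-\tau}$.
In curve estimation, adaptive honest inference fails in general \citep{low97,cl04}, but is possible under certain shape constraints \citep{duembgen03,clx13} or under self-similarity \citep{gn10,armstrong21}.
We know of no result that determines the value of a general tail restriction for inference about extreme quantiles.

This paper gives such a result.
We call a set of deviations a \emph{shape restriction} if it is closed under positive multiples and under raising the threshold.
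We also require an inequality of Bernstein type, which holds whenever the deviations are monotone, and we assume nothing beyond the larger of the target quantile and the $(1-1/n)$-quantile.
Lengths are measured on the log scale and capped at one.

First, one number $\Lambda\in[0,1/2]$ classifies these restrictions.
For every $\tau>0$, the smallest expected length of an honest CI at the Pareto distribution is
\[
\min\{1,\,n^{-1/2}p^{-\Lambda}\}\,n^{o(1)},\qquad p=n^{-\tau}.
\]
The value $\Lambda=0$ gives the parametric exponent, and $\Lambda=1/2$ gives that of the distribution-free interval between two order statistics.
Every intermediate value occurs, and the extrapolation horizon is $p=n^{-1/(2\Lambda)}$.
In particular, a restriction that yields a polynomial gain over order statistics at a single level inside the sample also permits polynomial extrapolation outside it.

Second, a CI that is honest for every $n$ attains this rate without using $A$, $\rho$ or $k$.
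If $\Lambda<1/2$ and the true deviation obeys the envelope, its length at polynomial levels $p\le k/n$ is at most $k^{-1/2}(k/(np))^{\Lambda}n^{o(1)}$.
For each $\Lambda\in(0,1/2)$ we exhibit a restriction for which no honest CI has a better exponent.
The logarithmic extrapolation factor of \citet{sw22} thus turns into a power.

Third, for convex restrictions, $\Lambda$ can be computed by examining pure powers only.
Such a restriction has $\Lambda<1/2$ exactly when it cannot approximate either of the two deviations $\pm t^{-1/2}$, up to an additive constant.

\textbf{Organization:}
Section~\ref{sec:setup} defines the families and their exponent.
Sections~\ref{sec:imp} and~\ref{sec:ci} give the lower bound and the CI.
Section~\ref{sec:opt} derives the optimal length, and Section~\ref{sec:convex} treats convex restrictions.
Section~\ref{sec:summary} concludes.
The proofs are in the Appendix.

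\section{Setup, Notations, and Definitions}\label{sec:setup}

\subsection{Shape Restrictions in the Tail}

Let $\cH$ be a non-empty set of continuous functions $\eta$ on $[0,1]$ with $\eta(0)=0$.

\begin{condition}\label{c:shape}
If $\eta\in\cH$, $a\ge0$ and $0<r\le1$, then $t\mapsto a\eta(rt)$ belongs to $\cH$.
\end{condition}

Replacing $\eta(t)$ by $\eta(rt)$ amounts to conditioning on an exceedance of the $(1-r)$-quantile.
The free factor $a$ expresses that no bound such as $A$ is known.

We work with the population Pareto quantile plot $\phi_F(v)=\log F^{-1}(1-e^{-v})$, $v\ge0$.
By \eqref{eq:rep}, the plots generated by $\cH$ lie in
\[
\cK=\left\{v\mapsto\alpha_0+\alpha_1v+\int_0^v\eta(e^{-x})\,dx\ :\ \alpha_0,\alpha_1\in\mathbb{R},\ \eta\in\cH\right\}.
\]
Members of $\cK$ have bounded continuous derivatives.
Under Condition~\ref{c:shape}, $\cK$ is closed under non-negative multiples, addition of affine functions, and the shifts $\phi\mapsto\phi(u+\cdot)$, $u\ge0$.
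Write $\|\phi\|_v=\max_{[0,v]}|\phi|$.

\begin{condition}\label{c:reg}
There is $R\ge1$ such that $|\phi'(R)|\le R\|\phi\|_{2R}$ for all $\phi\in\cK$.
\end{condition}

This condition excludes arbitrarily fast oscillation.
By shifting, it gives
\begin{equation}\label{eq:bern}
|\phi'(v)|\le R\max_{[v-R,\,v+R]}|\phi|,\qquad v\ge R,\ \phi\in\cK .
\end{equation}
It holds with $R=2$ if every $\eta\in\cH$ is monotone, because $\phi$ is then convex or concave.
By equivalence of norms, it also holds for finite-dimensional families such as $at^\rho\cos(\omega\log t+\vartheta)$ with $\rho$ and $\omega$ fixed.

Let $\cF(\cH)$ consist of the d.f.'s \eqref{eq:rep} with $c>0$, $\eta\in\cH$ and $\xi+\eta>0$ on $[0,1]$.
It contains the Pareto d.f.\ $F_0$ with $\phi_{F_0}(v)=\xi_0v$, where $\xi_0>0$ is fixed.
Throughout, $0<p\le1/e$ and
\[
V=\log(1/p),\qquad \Vb=\max\{V,\log n\}.
\]
Let $\cF_{n,p}(\cH)\supset\cF(\cH)$ consist of all $F$ for which $\phi_F$ is continuous, is strictly increasing, and coincides on $[0,\Vb]$ with a member of $\cK$.
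This family imposes the restriction only over the range of the sample and of the extrapolation.

Fix $\beta\in(0,1)$.
Unless stated otherwise, a random interval $I$ is called honest if $\mathbb{P}_G(\phi_G(V)\in I)\ge1-\beta$ for all $G\in\cF_{n,p}(\cH)$.
The optimal length at $F$ is
\[
L_n(p;F)=\inf_{I\text{ honest}}\E_F\min\{1,|I|\}.
\]
The infimum includes intervals tailored to $F$.
A short interval for $\phi_F(V)$ corresponds to small relative error for the quantile.

\subsection{The Extrapolation Exponent}\label{sec:exponent}

For $m>0$, define
\[
M_m(v)=\sup\{\|\phi\|_v:\ \phi\in\cK,\ \|\phi\|_m\le1\}\in[1,\infty].
\]
A plot that stays within $\theta$ of a line on a window of length $m$ stays within $M_m(v)\theta$ of that line up to distance $v$ from the start of the window.
Put
\[
\lambda_m=\limsup_{v\to\infty}\frac{\log M_m(v)}{v},\qquad
\lambda=\inf_{m>0}\lambda_m,\qquad
\Lambda=\min\{\lambda,1/2\}.
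\]

Table~\ref{tab} lists examples, which are verified in Appendix~\ref{app:ex}.
For $b\ge0$, the class $\cH_b$ consists of the monotone, absolutely continuous $\eta$ for which $t^{1+b}|\eta'(t)|$ is non-decreasing.
Equivalently, $\phi''$ has one sign and $e^{-bv}|\phi''(v)|$ is non-increasing.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Restriction & $\lambda$ & Order of $M_3(v)$\\ \hline
$\eta(t)=at^\rho$, with $a\in\mathbb{R}$, $\rho>0$ unknown & $0$ & $v^2$\\
$\cH_0$ & $0$ & $v^2$\\
$\eta(t)=at^b/(t^b+s)$, with $a\in\mathbb{R}$, $s>0$ unknown & $b$ & $e^{bv}$\\
$\cH_b$ & $b$ & $e^{bv}$\\
$\eta'$ or $-\eta'$ completely monotone & $\infty$ & $\infty$\\
$\eta$ monotone & $\infty$ & $\infty$\\ \hline
\end{tabular}
\caption{Restrictions satisfying Conditions~\ref{c:shape} and~\ref{c:reg}. Here $b>0$ is fixed and $v\to\infty$.}
\label{tab}
\end{table}

\section{Impossibility}\label{sec:imp}

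Our first theorem bounds the length of every honest CI from below, for all sample sizes and levels.

\begin{theorem}[Impossibility]\label{t:lower}
Suppose that Conditions~\ref{c:shape} and~\ref{c:reg} hold.
Let $F=F_0$, or let $\cH$ be convex and let $F\in\cF(\cH)$ have Lipschitz $\phi_F'$.
There is $c>0$, depending only on $\cH$, $F$ and $\beta$, such that for all $n$ and $p$,
\[
L_n(p;F)\ge c\min\left\{1,\frac{B(p)}{\sqrt n}\right\},\qquad
B(p)=\begin{cases}
\log(1/p),&\lambda=0,\\
p^{-\lambda},&0<\lambda<1/2,\\
\{p\log(1/p)\}^{-1/2},&\lambda\ge1/2.
\end{cases}
\]
\end{theorem}

The definition of $\lambda$ only supplies plots that are nearly straight on an initial window.
The data also reveal the plot at later points, so this is not enough for a lower bound.
The main step, Lemma~\ref{l:extremal}, produces a member of $\cK$ that has size one at a prescribed point and obeys an exponential envelope on the whole half-line.

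When $np\to\infty$, the distribution-free CI has length of order $(np)^{-1/2}$.
A restriction with $\lambda\ge1/2$ therefore improves on it by at most a factor of order $\sqrt{\log(1/p)}$.
By Table~\ref{tab}, this applies even to complete monotonicity of $\eta'$, which fixes the sign of every derivative.

\section{Uniform Confidence Interval}\label{sec:ci}

We project a distribution-free confidence region onto the quantile, an idea used for shape-restricted densities by \citet{hs95}.
The region has iterated-logarithm weights, in the spirit of \citet{dw23}.

Let $X_j$ be the logarithm of the $j$-th largest observation.
Fix $q\ge3$ such that $2\sum_{r\ge2}r^{-q^2/(32e)}\le\beta$, and put
\[
v_j=\log\frac nj,\qquad
\epsilon_j=q\sqrt{\frac{\log(2+v_j)}{j}},\qquad
\cJ=\{j\le n/2:\ \epsilon_j\le1/2\}.
\]
Call $G\in\cF_{n,p}(\cH)$ a \emph{candidate} if
\begin{equation}\label{eq:cand}
\phi_G(v_j-\epsilon_j)<X_j<\phi_G(v_j+\epsilon_j)\qquad\text{for all }j\in\cJ .
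\end{equation}
Let $\hat I(p)$ be the smallest closed interval, possibly empty or unbounded, that contains $\phi_G(V)$ for every candidate $G$.
For each $G$, \eqref{eq:cand} defines an open set of samples, so the endpoints of $\hat I(p)$ are semicontinuous and hence measurable.

\begin{theorem}[Coverage and Oracle Bound]\label{t:upper}
Suppose that Condition~\ref{c:shape} holds.
Then $\hat I(p)$ is honest for all $n$ and $p$, and under each $F\in\cF(\cH)$ these intervals cover simultaneously in $p$ with probability at least $1-\beta$.
For every $m>0$ there is $C$, depending only on $m$ and $q$, such that for all $n$, $p$ and $F\in\cF(\cH)$,
\[
\E_F\min\{1,|\hat I(p)|\}\le C\inf_{p\le t\le1/e}M_m\Big(\log\frac tp\Big)
\left\{\sup_{s\le t}|\eta(s)|+\Gamma\sqrt{\frac{\log(2+\log(1/t))}{nt}}\right\},
\]
where $\eta$ is the deviation of $F$ and $\Gamma=\max\{1,\sup\phi_F'\}$.
\end{theorem}

Suppose that $\lambda<1/2$ and that $F\in\cF(\cH)$ satisfies $|\eta(t)|\le At^\rho$.
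Let $k=n^{2\rho/(2\rho+1)}$ and $p=n^{-\tau}\le k/n$.
Taking $t=k/n$, and $m$ with $\lambda_m$ arbitrarily close to $\lambda$, we obtain
\begin{equation}\label{eq:adapt}
\E_F\min\{1,|\hat I(p)|\}\le k^{-1/2}\left(\frac{k}{np}\right)^{\lambda}n^{o(1)}.
\end{equation}
This bound tends to zero polynomially if $\lambda(\tau-1)<\rho(1-2\lambda)/(2\rho+1)$, a range that contains values $\tau>1$.
If $\lambda=0$, it has the same exponent as the CI of \citet{sw22}, which uses the true $A$ and $\rho$.

\section{Optimal Length and the Extrapolation Horizon}\label{sec:opt}

The next theorem is our main result.
Its second part also identifies sub-polynomial factors.

\begin{theorem}[Optimal Length]\label{t:main}
Suppose that Conditions~\ref{c:shape} and~\ref{c:reg} hold.
\begin{enumerate}
\item[(i)] For every $\tau>0$,
\[
\lim_{n\to\infty}\frac{\log L_n(n^{-\tau};F_0)}{\log n}=\min\left\{0,\ \Lambda\tau-\frac12\right\},
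\]
and $\hat I(n^{-\tau})$ attains this exponent.
If $\Lambda\tau>1/2$, then $L_n(n^{-\tau};F_0)$ is bounded away from zero.
\item[(ii)] If $\lambda_m<1/2$, then, with constants independent of $n$ and $p$,
\[
\sup_{p\le p'\le1/e}L_n(p';F_0)\asymp\min\left\{1,\frac{M_m(\log(1/p))}{\sqrt n}\right\}.
\]
\item[(iii)] If $\cH=-\cH$ and every $\eta\in\cH$ is monotone, then (i) and (ii) remain true when coverage is required only over $\cF(\cH)$.
\end{enumerate}
\end{theorem}

Part (iii) applies to every row of Table~\ref{tab}.
For those restrictions, assuming the shape on the entire tail does not improve the rate.

The first row also shows that quantile inference need not pass through the tail index.
As $\rho\downarrow0$, the distribution with index $\xi$ and deviation $at^\rho$, $a>0$, converges in total variation to a Pareto distribution with index $\xi+a$.
Hence no CI for $\xi$ that is honest over $\cF(\cH)$ shrinks at $F_0$.
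Yet part (ii) gives length $\log^2(1/p)/\sqrt n$ for quantiles.

We next show that the exponent in \eqref{eq:adapt} and the logarithm in the last case of Theorem~\ref{t:lower} cannot be improved in general.

\begin{theorem}[Sharpness]\label{t:sharp}
\begin{enumerate}
\item[(i)] Let $\cH=\cH_b$ with $0<b<1/2$, let $F$ have deviation $At^\rho$ with $A,\rho>0$, and let $k=n^{2\rho/(2\rho+1)}$.
There is $c>0$ such that, for all $n$ and $p\le k/(en)$,
\[
L_n(p;F)\ge c\min\{1,\ k^{-1/2}(k/(np))^{b}\}.
\]
\item[(ii)] If $\cH=\{\eta\in\cH_{1/2}:\eta\le0\}$, then $\lambda=1/2$ and $L_n(1/n;F_0)\asymp(\log n)^{-1/2}$.
\end{enumerate}
\end{theorem}

\section{Convex Restrictions}\label{sec:convex}

Restrictions defined by linear inequalities are convex.
For these, finding $\lambda$ reduces to a one-parameter problem.
Let $\overline{\cK}$ be the closure of $\cK$ under locally uniform convergence on $[0,\infty)$.
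The plot $e^{\mu v}$ corresponds to the deviation $\mu t^{-\mu}$, up to an additive constant.

\begin{theorem}[Pure Powers]\label{t:power}
Suppose that $\cH$ is convex and satisfies Conditions~\ref{c:shape} and~\ref{c:reg}.
For every $\mu>0$, we have $\lambda<\mu$ if and only if neither $e^{\mu v}$ nor $-e^{\mu v}$ belongs to $\overline{\cK}$.
\end{theorem}

This is analogous to the Perron--Frobenius and Krein--Rutman theorems: eigenfunctions of the shift determine its growth rate on an invariant cone.
The proof does not use those theorems.
It combines a separation argument with the smoothing step familiar from Tauberian theory.
The exponent of a finite union of restrictions is the largest of their exponents, so the criterion also covers $\cH\cup(-\cH)$, where the sign of the bias is unknown.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{t:power}, let $F\in\cF(\cH)$ have Lipschitz $\phi_F'$ and satisfy $|\eta(t)|\le At^\rho$ for some $A,\rho>0$.
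The following are equivalent.
\begin{enumerate}
\item[(a)] $L_n(n^{-\tau};F)\to0$ for some $\tau>1$.
\item[(b)] $\E_F\min\{1,|\hat I(n^{-\tau})|\}=O(n^{-\varepsilon})$ for some $\tau>1$ and $\varepsilon>0$.
\item[(c)] Neither $e^{v/2}$ nor $-e^{v/2}$ belongs to $\overline{\cK}$.
\end{enumerate}
\end{corollary}

Indeed, (c) means $\lambda<1/2$ by Theorem~\ref{t:power}.
This implies (b) by \eqref{eq:adapt}, and (b) implies (a).
Finally, (a) forces $\lambda<1/2$ by Theorem~\ref{t:lower}.

\section{Summary}\label{sec:summary}

For restrictions satisfying Conditions~\ref{c:shape} and~\ref{c:reg}, one exponent determines the optimal polynomial rate of honest CIs for extreme quantiles at the Pareto distribution, and with it the extrapolation horizon.
A finite-sample valid CI attains this rate without a bias bound.
For convex restrictions, the exponent is read off from pure powers.

The results concern two-sided intervals and i.i.d.\ data, and the constants, including $q$, are not optimized.
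Away from the Pareto distribution we have an upper bound for every restriction and a lower bound at smooth members of convex ones.
We match the $\rho$-dependent exponent only in the setting of Theorem~\ref{t:sharp}(i).

\begin{thebibliography}{99}
\bibitem[Armstrong(2021)]{armstrong21} Armstrong, T.~B. (2021). Adaptation bounds for confidence bands under self-similarity. \emph{Bernoulli}, 27, 1348--1370.
\bibitem[Cai and Low(2004)]{cl04} Cai, T.~T. and Low, M.~G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.}, 32, 1805--1840.
\bibitem[Cai et~al.(2013)]{clx13} Cai, T.~T., Low, M.~G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.}, 41, 722--750.
\bibitem[Carpentier and Kim(2014)]{ck14} Carpentier, A. and Kim, A.~K.~H. (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. \emph{Electron. J. Stat.}, 8, 2066--2110.
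\bibitem[de~Valk(2016)]{dv16} de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. \emph{Extremes}, 19, 661--686.
\bibitem[Drees(2001)]{drees01} Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.}, 29, 266--294.
\bibitem[D\"umbgen(2003)]{duembgen03} D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9, 423--449.
\bibitem[D\"umbgen and Wellner(2023)]{dw23} D\"umbgen, L. and Wellner, J.~A. (2023). A new approach to tests and confidence bands for distribution functions. \emph{Ann. Statist.}, 51, 260--289.
\bibitem[Gin\'e and Nickl(2010)]{gn10} Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. \emph{Ann. Statist.}, 38, 1122--1170.
\bibitem[Hall and Welsh(1984)]{hw84} Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12, 1079--1084.
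\bibitem[Hanson and Koopmans(1964)]{hk64} Hanson, D.~L. and Koopmans, L.~H. (1964). Tolerance limits for the class of distributions with increasing hazard rates. \emph{Ann. Math. Statist.}, 35, 1561--1570.
\bibitem[Hengartner and Stark(1995)]{hs95} Hengartner, N.~W. and Stark, P.~B. (1995). Finite-sample confidence envelopes for shape-restricted densities. \emph{Ann. Statist.}, 23, 525--550.
\bibitem[Lam and Mottet(2017)]{lm17} Lam, H. and Mottet, C. (2017). Tail analysis without parametric models: a worst-case perspective. \emph{Oper. Res.}, 65, 1696--1711.
\bibitem[Low(1997)]{low97} Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.}, 25, 2547--2554.
\bibitem[M\"uller and Wang(2017)]{mw17} M\"uller, U.~K. and Wang, Y. (2017). Fixed-$k$ asymptotic inference about tail properties. \emph{J. Amer. Statist. Assoc.}, 112, 1334--1343.
\bibitem[Novak(2014)]{novak14} Novak, S.~Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli}, 20, 979--989.
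\bibitem[Pratt(1961)]{pratt61} Pratt, J.~W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56, 549--567.
\bibitem[Sasaki and Wang(2022)]{sw22} Sasaki, Y. and Wang, Y. (2022). On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074. Revised version in \emph{J. Econometrics} (2024).
\bibitem[Zhou(2026)]{zhou26} Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{thebibliography}

\appendix
\section{Proofs}

Below, $c$ and $C$ denote positive constants that may change between lines and do not depend on $n$ or $p$.

\subsection{Proof of Theorem~\ref{t:lower}}

The proof rests on two lemmas.
The first applies the argument of \citet{pratt61} to perturbations of the quantile plot.

\begin{lemma}\label{l:two}
Let $F\in\cF(\cH)$ have Lipschitz $\phi_F'$.
Let $\chi$ be continuously differentiable with $\chi(0)=0$ and $|\chi(V)|=1$, and suppose that $\phi_F+a\chi\in\cK$ for $0\le a\le a_0$.
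Put
\[
h=|\chi|+|\chi'|,\qquad S=\max_{[0,\Vb]}h,\qquad Q^2=\int_0^{\Vb}h(v)^2e^{-v}\,dv.
\]
Then $L_n(p;F)\ge c\min\{a_0,\,1/S,\,1/(\sqrt nQ)\}$, where $c$ depends only on $F$ and $\beta$.
\end{lemma}

\begin{proof}
Let $\gamma=\inf\phi_F'>0$ and $\bar a=c_0\min\{a_0,1/S,1/(\sqrt nQ)\}$, where $c_0\le\min\{1,\gamma/2\}$ is a small constant.
Since $S\ge1$, we have $\bar a\le1$.
For $0\le a\le\bar a$, the function $\phi_F+a\chi$ starts at $\phi_F(0)$ and is strictly increasing on $[0,\Vb]$.
Define $T=\phi_F^{-1}\circ(\phi_F+a\chi)$ on this interval, and extend $T$ with slope one.
The d.f.\ $F_a$ with plot $\phi_F\circ T$ belongs to $\cF_{n,p}(\cH)$.

On $[0,\Vb]$ we have $|T(v)-v|\le a|\chi(v)|/\gamma$.
Hence, for small $c_0$,
\[
|T'(v)-1|=\frac{|\phi_F'(v)-\phi_F'(T(v))+a\chi'(v)|}{\phi_F'(T(v))}\le Cah(v)\le\frac12 .
\]
Let $Z$ be standard exponential.
The variable $\phi_F^{-1}(\log Y)$ is distributed as $Z$ if $Y\sim F$, and as $T(Z)$ if $Y\sim F_a$.
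Since $T(0)=0$, integration by parts gives the Kullback--Leibler divergence
\begin{equation}\label{eq:kl}
\mathrm{KL}(F_a\|F)=\E[T(Z)-Z-\log T'(Z)]=\int_0^\infty(T'-1-\log T')e^{-v}\,dv .
\end{equation}
As $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, this is at most $Ca^2Q^2$.
By Pinsker's inequality, the two $n$-fold products are within total variation distance $(1-\beta)/2$ if $c_0$ is small.
Every honest $I$ therefore satisfies $\mathbb{P}_F(\phi_F(V)+a\chi(V)\in I)\ge(1-\beta)/2$.
Integrating over $a\in[0,\bar a]$ yields $\E_F\min\{1,|I|\}\ge\bar a(1-\beta)/2$.
\end{proof}

\begin{lemma}\label{l:extremal}
Suppose that Conditions~\ref{c:shape} and~\ref{c:reg} hold and $\Lambda>0$.
There are $C$ and $V_0$ with the following property.
For all $\mu\in[\Lambda/2,\Lambda)$ and $V\ge V_0$, some $\chi\in\cK$ satisfies $\chi(0)=0$, $|\chi(V)|=1$, and
\[
|\chi(v)|+|\chi'(v)|\le Ce^{\mu(v-V)}\qquad\text{for all }v\ge0 .
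\]
\end{lemma}

\begin{proof}
For $\phi\in\cK$ and $j=0,1,\dots$, let $\ell_j$ be a best uniform affine approximation to $\phi$ on $[j,j+2]$, and let $d_j$ be its error.
The affine function $\ell_{j+1}-\ell_j$ is bounded by $d_j+d_{j+1}$ on $[j+1,j+2]$.
So, for integer $i\ge0$ and $v\in[i,i+1]$,
\[
|\phi(v)-\ell_0(v)|\le d_i+\sum_{j<i}(d_j+d_{j+1})\{1+2(i-j)\}.
\]
With $K(\phi)=\sup_je^{-\mu j}d_j$, it follows that
\begin{equation}\label{eq:chain}
|\phi(v)-\ell_0(v)|\le C_1K(\phi)e^{\mu v},\qquad C_1=1+2\sum_{r\ge0}(3+2r)e^{-\Lambda r/2}.
\end{equation}
The $d_j$ are bounded because $\phi$ is Lipschitz.
If $\phi$ is not affine, $K(\phi)$ is therefore positive and attained at some index $j^*(\phi)$.

We claim that $j^*(\phi)$ takes arbitrarily large values on $\cK$.
Otherwise there is $N$ with $K(\phi)\le\|\phi\|_{N+2}$ for all $\phi\in\cK$.
Since $|\ell_0(v)|\le2(1+v)\|\phi\|_2$, \eqref{eq:chain} then gives $M_{N+2}(v)=O(e^{\mu v})$.
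This contradicts $\mu<\lambda$.

Choose $\phi$ with $j^*\ge V+R$, and scale it so that $d_{j^*}=1$.
Then $\chi_0=\phi-\ell_0\in\cK$ satisfies $|\chi_0(v)|\le C_1e^{\mu(v-j^*)}$.
Because $d_{j^*}=1$, there is $x\in[j^*,j^*+2]$ with $|\chi_0(x)|\ge1$.
Put $\chi_1=\chi_0(x-V+\cdot)\in\cK$, so that $|\chi_1(V)|\ge1$.
As $x-V\ge R$, \eqref{eq:bern} yields
\[
|\chi_1(v)|+|\chi_1'(v)|\le C_2e^{\mu(v-V)},\qquad v\ge0,
\]
with $C_2=eC_1(1+Re^{R/2})$.
Take $V_0$ such that $C_2e^{-\Lambda V_0/2}\le1/2$.
Then $|\chi_1(0)|\le1/2$, and $\chi=(\chi_1-\chi_1(0))/|\chi_1(V)-\chi_1(0)|$ has the stated properties with $C=4C_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Under either assumption on $F$, we have $\phi_F+a\chi\in\cK$ for all $a\ge0$ and $\chi\in\cK$.
So Lemma~\ref{l:two} applies with $a_0=1$.

First take $\chi(v)=v/V$.
Then $S=(1+\Vb)/V$ and $Q\le\sqrt5/V$, and hence $L_n(p;F)\ge c\min\{1,V/\sqrt n\}$.
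This proves the claim for $\lambda=0$, and for $V\le V_0$ in the other cases.

For $V\ge V_0$, take $\chi$ from Lemma~\ref{l:extremal}.
Since $\mu<1/2$,
\[
S\le C\max\{1,(np)^\mu\}\le C\max\{1,\sqrt n\,p^\mu\},\qquad Q\le Cp^\mu(1-2\mu)^{-1/2}.
\]
Thus $L_n(p;F)\ge c\min\{1,(1-2\mu)^{1/2}n^{-1/2}p^{-\mu}\}$, with $c$ independent of $\mu\in[\Lambda/2,\Lambda)$.
If $\lambda<1/2$, let $\mu\uparrow\lambda$.
If $\lambda\ge1/2$, take $\mu=1/2-1/(4V)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

By R\'enyi's representation, $X_j=\phi_F(E_j)$ with $E_j=\sum_{i=j}^nZ_i/i$, where the $Z_i$ are independent standard exponential variables.
The sums $W_j=\sum_{i=j}^n(Z_i-1)/i$ form a martingale as $j$ decreases, and
\begin{equation}\label{eq:renyi}
|E_j-v_j|\le|W_j|+1/j,\qquad \E W_j^2\le2/j .
\end{equation}

\begin{lemma}\label{l:cover}
With probability at least $1-\beta$, $|E_j-v_j|<\epsilon_j$ for all $j\in\cJ$.
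\end{lemma}

\begin{proof}
For $|y|\le1/2$ we have $\log\E e^{y(Z_i-1)}\le y^2$.
So $\log\E e^{sW_l}\le2s^2/l$ for $|s|\le l/2$.
Doob's inequality with $s=\pm lx/4$ gives
\[
\mathbb{P}\Big(\max_{j\ge l}|W_j|\ge x\Big)\le2e^{-lx^2/8},\qquad 0<x\le2 .
\]
For an integer $r\ge0$, consider the block $\{j\in\cJ:r\le v_j<r+1\}$.
If it is non-empty, let $l$ be its smallest element and put $x=(q/2)\{\log(2+r)/(el)\}^{1/2}$.
Every $j$ in the block has $j\le el$, so $x\le\epsilon_j/2\le1/4$.
Also $1/j\le\epsilon_j/2$, because $q\ge3$.
By \eqref{eq:renyi}, a violation in this block has probability at most $2(2+r)^{-q^2/(32e)}$.
Summing over $r$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:band}
Let $F\in\cF(\cH)$ be the true d.f.
Let $w\ge1$ satisfy $\delta:=q\{e^w\log(2+w)/n\}^{1/2}\le1/10$.
There is a random variable $\theta>0$ with $\E\theta^2\le C\Gamma^2\delta^2$, for an absolute constant $C$, such that every candidate $G$ satisfies $|\phi_G-\phi_F|\le\theta$ on $[1,w]$.
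\end{lemma}

\begin{proof}
Fix $v\in[1,w]$.
Since $\delta ne^{-w-1}\ge1$, there are integers $j^+$ and $j^-$ with
\[
v_{j^+}\in[v+2\delta,v+3\delta],\qquad v_{j^-}\in[v-3\delta,v-2\delta].
\]
Both points lie in $[\log2,w+1]$.
So $\epsilon_{j^\pm}\le2\delta$ and $j^\pm\in\cJ$.
Monotonicity of $\phi_G$ and \eqref{eq:cand} give $\phi_F(E_{j^-})<\phi_G(v)<\phi_F(E_{j^+})$.
We may therefore take
\[
\theta=\Gamma\Big(3\delta+\max_{j\ge ne^{-w-1}}|E_j-v_j|\Big).
\]
The moment bound follows from \eqref{eq:renyi} and Doob's $L_2$ inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
On the event of Lemma~\ref{l:cover}, the true d.f.\ is a candidate for every $p$ for which it belongs to $\cF_{n,p}(\cH)$.
This proves both coverage statements.

For the length, fix $t\in[p,1/e]$, and put $u=\log(1/t)$ and $w=u+m$.
The number $\delta$ of Lemma~\ref{l:band} is at most $C\{\log(2+u)/(nt)\}^{1/2}$.
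If $\delta>1/10$, the asserted bound at this $t$ exceeds one for large $C$.
Otherwise $w\le\log n\le\Vb$.
Let $G$ be a candidate and let $\phi\in\cK$ agree with $\phi_G$ on $[0,\Vb]$.
The function $v\mapsto\phi(u+v)-\phi_F(u)-\xi v$ belongs to $\cK$.
On $[0,m]$ it is bounded by $\theta+m\sup_{s\le t}|\eta(s)|$.
Hence
\[
|\phi_G(V)-\phi_F(u)-\xi(V-u)|\le M_m(V-u)\Big\{\theta+m\sup_{s\le t}|\eta(s)|\Big\}.
\]
The length of $\hat I(p)$ is at most twice the right-hand side.
Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
(i) The lower bounds follow from Theorem~\ref{t:lower}.
For the upper bound, apply Theorem~\ref{t:upper} with $\eta=0$.
If $\lambda<1/2$, then for each $\mu>\lambda$ some $m$ satisfies $M_m(v)\le Ce^{\mu v}$ for all $v$.
The choice $t=1/e$ gives the bound $Cn^{-1/2}p^{-\mu}$.
If $\lambda\ge1/2$, the choice $t=p$ gives $(np)^{-1/2}n^{o(1)}$, because $M_m(0)=1$.

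(ii) The upper bound follows from Theorem~\ref{t:upper} with $t=1/e$, since $M_m$ is non-decreasing.
For the lower bound, fix $\mu\in(\lambda_m,1/2)$ and $C_0\ge1$ such that $M_m(v)\le C_0e^{\mu v}$.
Write $M=M_m(V)$.
If $M\le4C_0e^{\mu(R+1)}$, Theorem~\ref{t:lower} with $p'=1/e$ suffices.

Otherwise, choose $\phi\in\cK$ with $\|\phi\|_m\le1$, and $x\le V$, such that $|\phi(x)|=\|\phi\|_V\ge M/2$.
As $\|\phi\|_{R+1}<M/4$, we have $x>\max\{m,R+1\}$ and $|\phi(x)-\phi(R)|\ge M/4$.
Put
\[
V'=x-R,\qquad \chi=\frac{\phi(R+\cdot)-\phi(R)}{|\phi(x)-\phi(R)|}\in\cK .
\]
By \eqref{eq:bern}, $|\chi(v)|+|\chi'(v)|\le Ce^{\mu v}/M$ for all $v\ge0$.
Applying the definition of $M_m$ to $\phi(x-m+\cdot)$ gives $\|\phi\|_{x+R}\le M_m(m+R)M$.
So \eqref{eq:bern} also yields $|\chi|+|\chi'|\le C$ on $[0,V']$.
At the level $p'=e^{-V'}\in[p,1/e]$, we thus have $S\le C\max\{1,n^\mu/M\}$ and $Q\le C/M$.
Lemma~\ref{l:two} gives $L_n(p';F_0)\ge c\min\{1,M/\sqrt n\}$.

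(iii) The upper bounds persist because $\cF(\cH)\subset\cF_{n,p}(\cH)$.
Each $\chi$ used above belongs to $\cK$, and after a change of sign we may take it convex.
Then $\chi'\ge\chi'(0)\ge-S$ everywhere.
In the proof of Lemma~\ref{l:two}, we may now put $T(v)=v+a\chi(v)/\xi_0$ for all $v\ge0$.
This gives $T'\ge1/2$ and $F_a\in\cF(\cH)$.
The bound on \eqref{eq:kl} holds with $Q^2$ replaced by $\int_0^\infty h^2e^{-v}dv$.
All the bounds on $Q$ used above hold for this integral as well.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sharp}}

\begin{proof}
(i) Put $u=\log(n/k)$, so that $e^{-\rho u}=k^{-1/2}$ and $V\ge u+1$.
Define $\zeta$ by $\zeta(0)=\zeta'(0)=0$ and
\[
\zeta''(v)=\big(e^{b(v-u)}-e^{-\rho(v-u)}\big)\,1\{u\le v\le\Vb\}.
\]
We have $-\phi_F''(v)=A\rho e^{-\rho v}$.
For $0\le s\le A\rho k^{-1/2}$, the function $-(\phi_F-s\zeta)''$ equals
\[
(A\rho k^{-1/2}-s)e^{-\rho(v-u)}+se^{b(v-u)}
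\]
on $[u,\Vb]$.
It is continuous at $u$ and jumps down at $\Vb$.
Its product with $e^{-bv}$ is therefore non-negative and non-increasing, so $\phi_F-s\zeta\in\cK$.

Let $D=e^{b(V-u)}=(k/(np))^b$.
Then $\zeta(V)\asymp D$, and $\zeta(v)+\zeta'(v)\le Ce^{b(v-u)}1\{v\ge u\}$ on $[0,\Vb]$.
Lemma~\ref{l:two} applies to $\chi=-\zeta/\zeta(V)$ with
\[
a_0\ge cDk^{-1/2},\qquad S\le C\max\{1,k^b/D\},\qquad nQ^2\le Ck/D^2 .
\]
Since $b<1/2$, the claim follows.

(ii) Appendix~\ref{app:ex} gives $\lambda=1/2$, and Theorem~\ref{t:lower} gives the lower bound.
For the upper bound, rescale the log observations so that $\xi_0=1$.
Let $n$ be large, $V=\log n$, and $\mathcal{A}=\{j:5\le v_j\le V/2\}$.
For $j\in\mathcal{A}$, both $j$ and $j+1$ lie in $\cJ$.
Construct the candidates with $\beta/2$ in place of $\beta$, and keep only those with
\[
U(G):=\sum_{j\in\mathcal{A}}\sqrt{n/j}\,\Big[j\{\phi_G^{-1}(X_j)-\phi_G^{-1}(X_{j+1})\}-1\Big]>-\sqrt{2nV/\beta}.
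\]
At the true d.f., $U=\sum_{\mathcal{A}}\sqrt{n/j}\,(Z_j-1)$ has mean zero and variance at most $nV$.
By Chebyshev's inequality, the interval spanned by the remaining values $\phi_G(V)$ is honest.

Now let $F_0$ be true and let $G$ be a remaining candidate.
Lemma~\ref{l:band} gives $|\phi_G(v)-v|\le\theta$ on $[1,4]$, with $\E\theta^2\le C/n$.
On $[0,V]$, the function $\kappa(v)=e^{-v/2}\phi_G''(v)$ is non-negative and non-increasing.
Convexity gives $|\phi_G'(3)-1|\le2\theta$, and the second difference at $1,2,3$ gives $\kappa(3)\le4\theta$.
With $\kappa^*=\kappa(V/2)\le4\theta$, Taylor's formula yields
\begin{equation}\label{eq:taylor}
|\phi_G(V)-V|\le C\theta Vn^{1/4}+4\kappa^*\sqrt n .
\end{equation}

It remains to bound $\kappa^*$.
For $j\in\mathcal{A}$, \eqref{eq:cand} places $\phi_G^{-1}(X_{j+1})$ and $\phi_G^{-1}(X_j)$ in $[v_j-1,V]$.
On that interval,
\[
\phi_G'\ge\phi_G'(3)+\int_{v_j-2}^{v_j-1}\phi_G''\ge1-2\theta+\kappa^*\sqrt{n/j}\,/e .
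\]
By Chebyshev's inequality, outside an event of probability $O(n^{-1/3})$,
\[
\theta\le n^{-1/3},\qquad \sum_{\mathcal{A}}\sqrt{n/j}\,Z_j\le n,\qquad \sum_{\mathcal{A}}Z_j/j\ge V/4 .
\]
The above lower bound on $\phi_G'$ then lies in $[1/2,2]$.
Its reciprocal is thus at most $1+4\theta-\kappa^*\sqrt{n/j}/(2e)$.
Since $j(X_j-X_{j+1})=Z_j$, we obtain
\[
-\sqrt{2nV/\beta}<U(G)\le U(F_0)+4\theta n-\kappa^*nV/(8e).
\]
So, outside the exceptional event, $\kappa^*\le C\{\sqrt{nV}+|U(F_0)|+\theta n\}/(nV)$ for all remaining $G$.
This bound has expectation $O((nV)^{-1/2})$.
By \eqref{eq:taylor}, the expected capped length is $O(Vn^{-1/4}+V^{-1/2}+n^{-1/3})=O(V^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:power}}

\begin{proof}
If $e^{\mu v}$ or $-e^{\mu v}$ belongs to $\overline{\cK}$, then $M_m(v)\ge e^{\mu(v-m)}$ for every $m$, and so $\lambda\ge\mu$.
This direction does not need convexity.

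Suppose that neither function belongs to $\overline{\cK}$.
The set $\overline{\cK}$ is a closed convex cone in $C[0,\infty)$, whose dual consists of the compactly supported signed measures.
By the Hahn--Banach theorem, there are signed measures $\nu_1,\nu_2$ on some interval $[0,m]$, with $m\ge R+1$, such that
\[
\int\phi\,d\nu_i\ge0\ \text{ for all }\phi\in\cK,\qquad P_1(\mu)<0<P_2(\mu),
\]
where $P_i(z)=\int e^{zx}\nu_i(dx)$.
The entire function $P_1$ has at most countably many zeros.
We can thus fix $\sigma\in(0,\mu)$ such that $P_1(\sigma)<0<P_2(\sigma)$ and $P_1$ has no zero on the line $\operatorname{Re}z=\sigma$.
Let $\phi\in\cK$ satisfy $\|\phi\|_m\le1$.
We show that $|\phi(v)|\le Ce^{\sigma v}$, with $C$ independent of $\phi$.

First, we bound the Laplace transform $\Phi(z)=\int_0^\infty e^{-zv}\phi(v)\,dv$, which exists for $\operatorname{Re}z>0$ because $\phi$ is Lipschitz.
By shift invariance, $f_i(s)=\int\phi(s+x)\,\nu_i(dx)\ge0$ for all $s\ge0$.
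On the line $\operatorname{Re}z=\sigma$, Fubini's theorem gives
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-zs}f_i(s)\,ds=P_i(z)\Phi(z)-\int\!\!\int_0^xe^{z(x-v)}\phi(v)\,dv\,\nu_i(dx).
\end{equation}
The last term is bounded by a constant, since $\|\phi\|_m\le1$.
At $z=\sigma$ the left-hand side is non-negative, so $P_i(\sigma)\Phi(\sigma)\ge-C$ for $i=1,2$.
The two coefficients have opposite signs, and hence $|\Phi(\sigma)|\le C$.
Then \eqref{eq:laplace} gives $\int_0^\infty e^{-\sigma s}f_1(s)\,ds\le C$.
As $f_1\ge0$, the left-hand side of \eqref{eq:laplace} with $i=1$ is bounded on the whole line.
Therefore
\begin{equation}\label{eq:line}
|\Phi(\sigma+\mathrm{i}\omega)|\le C/|P_1(\sigma+\mathrm{i}\omega)|,\qquad\omega\in\mathbb{R}.
\end{equation}

Second, we pass to a pointwise bound.
The function $g(v)=e^{-\sigma v}\phi(v)1\{v\ge0\}$ is bounded and integrable, and its Fourier transform is $\Phi(\sigma+\mathrm{i}\omega)$.
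Let $N=\sup|g|<\infty$.
By \eqref{eq:bern}, $|g'|\le C_3N$ on $[R,\infty)$, where $C_3=\sigma+Re^{\sigma R}$.
Let $K_\Omega(x)=\Omega K_1(\Omega x)$ be the Fej\'er kernel, a probability density whose Fourier transform vanishes outside $[-\Omega,\Omega]$.
Choose $\Omega$, independently of $\phi$, so large that
\[
\int\big(C_3|x|\,1\{|x|\le1\}+2\cdot1\{|x|>1\}\big)K_\Omega(x)\,dx\le\frac12 .
\]
Then $|g-g*K_\Omega|\le N/2$ on $[R+1,\infty)$.
By Fourier inversion and \eqref{eq:line},
\[
\sup|g*K_\Omega|\le\frac1{2\pi}\int_{-\Omega}^{\Omega}|\Phi(\sigma+\mathrm{i}\omega)|\,d\omega\le C_4 .
\]
Since $|g|\le1$ on $[0,R+1]$, we get $N\le\max\{1,N/2+C_4\}$, and so $N\le\max\{1,2C_4\}$.
Thus $M_m(v)\le Ce^{\sigma v}$ and $\lambda\le\sigma<\mu$.
\end{proof}

\section{Verification of the Examples}\label{app:ex}

Every class in Table~\ref{tab} satisfies Condition~\ref{c:shape} and consists of monotone functions, so Condition~\ref{c:reg} holds too.

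\emph{Upper bounds.}
Let $\phi$ arise from $\cH_b$, $b\ge0$, with $\|\phi\|_3\le1$.
The second difference at $0,1,2$ gives $e^{-2b}|\phi''(2)|\le4$, so $|\phi''(v)|\le4e^{bv}$ for $v\ge2$.
Convexity or concavity gives $|\phi'(2)|\le2$.
Hence $M_3(v)=O(e^{bv})$ if $b>0$, and $M_3(v)=O(v^2)$ if $b=0$.
By differentiation, the first row is contained in $\cH_0$ and the third in $\cH_b$.

\emph{Lower bounds.}
It suffices to exhibit elements of $\overline{\cK}$.
In the first row, $\rho^{-2}(e^{-\rho v}-1+\rho v)\to v^2/2$ as $\rho\downarrow0$.
In the third row, take $a=-1/s$.
Then $\eta\le0$ and $\eta(t)+1/s=1/(t^b+s)\to t^{-b}$ as $s\downarrow0$, so $e^{bv}\in\overline{\cK}$.
These bounds carry over to $\cH_0$, to $\cH_b$, and to the class in Theorem~\ref{t:sharp}(ii).
The last two rows contain $\eta(t)=(t+s)^{-\mu}-s^{-\mu}$ for all $\mu,s>0$.
Letting $s\downarrow0$ gives $e^{\mu v}\in\overline{\cK}$ for every $\mu>0$, and hence $M_m(v)=\infty$ for $v>m$.

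\end{document}
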